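# Hardness and worst-case bounds for the 2048 game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that it is PSPACE-complete to decide whether the player can guarantee the 2048 tile from a given position on an $n\times n$ field. With random new tiles and a larger fixed goal tile, it is PSPACE-hard even to tell whether the optimal winning probability is close to 0 or close to 1. We also prove that, for all large $d$, the player can guarantee a tile of at least $2^{2^{d/6}}$ on every initially empty $d$-dimensional field with sides at least 2.

## 1 Introduction

In 2048 the player swipes in an axis direction. All tiles slide that way, and equal tiles that meet merge in twos. A swipe is legal if it changes the position. After each swipe the computer puts a 2 or a 4 into an empty cell, and the game ends when no swipe is legal. In the original game the cell is uniformly random, and the tile is a 4 with probability $0.1$. A tile is *guaranteed* if the player can obtain it however the computer chooses.

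Small fields have been studied by exhaustive computation. Slizkov [10] showed that on the $4\times4$ field 256 is guaranteed and 2048 can be reached with probability at least $0.99969$. He also found the largest guaranteed tile on several other fields, including $2\times2\times2$ and $2\times2\times3$. Kaneko and Yamashita [5] solved the random game on the $4\times3$ field.

For large fields, Langerman and Uno [6] proved NP-hardness for every fixed goal above 2048, with a construction in which the new tiles do not affect the outcome. The game without new tiles is also NP-hard [1]. Mehta's PSPACE-completeness result [7] concerns a different game: the goal is a whole position, and the computer inserts tiles of arbitrary values according to a known oracle.

We first ask how hard the two problems computed in [10] are under the original rules. The input is an arbitrary position on an $n\times n$ field, listed cell by cell, with the player to move.

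**Theorem 1.** *For every fixed power of two $T\ge2048$, deciding whether the tile $T$ is guaranteed is PSPACE-complete.*

**Theorem 2.** *For every fixed power of two $T\ge2^{407}$ and every fixed $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish positions where the optimal probability of reaching $T$ is at least $1-\varepsilon$ from those where it is at most $\varepsilon$.*

We then ask how the guaranteed tile grows with the field. As in [10], the field starts empty and the computer moves first. With $V$ cells no tile exceeds $2^{V+1}$. Exponential lower bounds have been given for an abstract game without geometry [4] and for a prescribed computer strategy [3]. We know of no earlier unbounded lower bound against an adversary.

**Theorem 3.** *There is a constant $d_0$ such that, on every initially empty $n_1\times\dots\times n_d$ field with $d\ge d_0$ and all $n_i\ge2$, a tile of at least $2^{2^{d/6}}$ is guaranteed.*

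Thus the largest guaranteed tile $G$ on a cube of fixed side satisfies $\log\log G=\Theta(d)$. For the original side 4 and large $d$, we get $G\ge2^{V^{1/12}}$.

## 2 Guaranteed reachability

Until $T$ appears, the sum of the tiles is at most $Tn^2/2$, and every round increases it. So the game tree has polynomial depth, and the problem is in PSPACE.

For hardness we take $T=2048$. For larger $T$, replace 512 and 1024 by $T/4$ and $T/2$ throughout. We reduce from the truth of a quantified Boolean formula in conjunctive normal form [11]. Let $u$ be its number of universal variables.

Call two adjacent equal tiles a *pair*. Following [6], we use full fields with a single pair, the *signal*. Only the two swipes along the signal are legal. A left swipe, for instance, merges a horizontal pair into its left cell and moves everything to its right in that row by one cell. The computer must refill the last cell. We call this a *shift* of the row.

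**Rails and wires.** Certain rows are *rails* and certain columns are *wires*. They are at least $2u+20$ cells from any parallel rail, wire or side of the field. The *background* is as follows.

- Rails alternate 32 and 64.
- Wires, and the last column outside the rails, alternate 128 and 256.
- Each crossing of a rail and a wire holds a 2.
- All other cells form a chessboard of 512 and 1024.

Two crossings on each wire are its *source* and its *target*. Next to each of them we put a tile 8, a *marker*, on the wire. At the target, the marker is on the side away from the source.

For the rail, a source is an *output* and a target is an *input*. Each has a second marker on the rail, $\delta$ cells to the right of the crossing. We call $\delta$ the *offset* and write $o(\delta)$ or $i(\delta)$.

When the offset of an output becomes 0, its markers form a vertical pair, and the output *fires*. One of the two legal swipes then pulls the wire's other marker into the target. If that input has offset $\pm1$, a horizontal pair appears. Now a left swipe decreases all offsets to the right of the input by one, and a right swipe increases all offsets to its left by one.

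We use the following rails.

| Rail | From left to right | Purpose |
|---|---|---|
| start | $o(0)$ | holds the first signal |
| link | $i(1),o(1)$ or $o(-1),i(1)$ | connects two wires |
| fork | $o(-1),i(1),o(1)$ | the player picks an output |
| join | $i(1),i(-1),o(1)$ | either input leads to the output |
| door | $i(1),o(1),i(2),o(2)$ | passing the first half opens the second |
| goal | $i(1)$, then a tile 1024 | wins |

The 1024 on the goal rail lies between two chessboard tiles 512, far from all wires and sides. A left swipe puts it between two 1024s.

**The switch.** This gadget lets the computer pick an output. It has an upper rail $i(1),o_F(1),o_T(-1)$ and a lower rail $i(1),o(-1)$. The lower output is connected to the upper input. Near the right side we change the background as shown, where dots are unchanged tiles:

$$
\begin{array}{r|cc|}
&\cdot&8\\
&\cdot&32\\
\text{upper rail}&8&64\\
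&\vdots&\vdots\\
&\cdot&2\\
\text{lower rail}&2&4\\
&\cdot&8
\end{array}
$$

The signal enters the lower rail and the player swipes left. The computer must put a *deciding* tile between a 4 on its left and a 2 above it.

- If it is a 2, the swipes down, right, down, right fire $o_T$.
- If it is a 4, the swipes right, down, right fire the lower output. The signal then enters the upper rail, where a left swipe fires $o_F$.

**The network.** Each occurrence of a literal gets a door. From the start, the signal visits the variables in quantifier order. An existential variable is a fork and a universal one is a switch. Each of its two branches passes the first halves of the doors of the literal that it makes true, and then the branches join.

Next the signal visits the clauses. For each clause, forks lead to the second halves of its doors, and joins collect the branches. The last clause leads to the goal.

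Give every input and output its own wire, respecting the left-to-right order on each rail. To connect an output to an input, let their two wires meet a new link rail. Put the switches above all other rails, in quantifier order from the top down. The field has polynomial size and can be padded to a square.

**Lemma 1.** *In this position the following hold.*

*(a) Whatever the computer does, the player can move the signal along the network, choosing at forks and passing opened doors, unless the player obtains 2048 earlier.*

*(b) The computer can choose the output of each switch when the signal arrives there. It can also ensure that, before the signal reaches the goal rail, no merge gives more than 16 and each swipe either advances the signal or ends the game. Sending the signal to the second half of an unopened door ends the game.*

The proof is in Appendix A. The delicate point is that the last column is shifted many times, so the computer's tiles pile up at its top and can merge. If this leaves an extra empty cell, the next swipe shifts a chessboard row and the player wins.

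By Lemma 1, 2048 is guaranteed exactly when the existential choices can satisfy every clause against all universal choices. This proves Theorem 1. ∎

## 3 Winning probabilities

Random tiles may form unwanted pairs, so the door and the switch must be replaced. We keep the other rails and the wires, but change the background. A cell $(x,y)$ without a special tile now holds
$$2^{\,6+(x\bmod20)+20(y\bmod20)}.$$
No tile will move more than 5 cells in either coordinate, so background tiles never form a pair. The goal rail has a tile $T/2$, which a left swipe brings under a second tile $T/2$.

Both new gadgets use two adjacent rails: $A$ in row 1 and $B$ in row 0, in local coordinates. Their input wires come from below.

**The door.** Rail $A$ has $i(1),o(1)$. Further right, $B$ has $o(-1),i(-1)$. The wire markers of the outputs lie above $A$ and below $B$, respectively. The wire marker of the input of $B$ belongs on $A$, and we displace it one cell to the right. Passing $A$ with a left swipe puts it in place, after which $B$ can be passed with a right swipe.

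**The lottery.** Take well-separated columns $a<b<c$.

- Column $a$ is the *failure* wire, with source markers at $(a,1)$ and $(a-1,0)$.
- Column $b$ is the wire of an input $i(1)$ on $A$.
- There are 8s at $(c+1,1)$ and $(c,0)$, and 16s at $(c-1,0)$ and $(c+1,2)$.
- Column $c+1$ is the *success* wire. Its target is above $A$.
- The last tile of $A$ is a 4.

Extra links near the top and bottom of the field give the wires the required directions. The *deciding* tile of a lottery is the one that appears after the left swipe at its input.

**Lemma 2.** *Suppose no route through the network visits a wire twice. Whatever new tiles appear, the play either follows the network, with doors acting as before, or ends without the tile $T$. A lottery can be left through success only if its deciding tile is a 4. The player can always choose at forks, pass wires, links, joins and opened doors, and leave a lottery through success after a 4 and through failure after a 2.*

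The proof is in Appendix B.

A lottery is one-sided, since a lucky player may still leave through failure. As in [2], we obtain a gap from an interactive proof. We need one that tolerates a prover who can refuse challenges. Shen's version [9] of Shamir's protocol [8] gives the following.

For a quantified formula $\Phi$ there are polynomially bounded, efficiently computable numbers $r,D$ such that, for every prime $p$, there is a protocol with $r$ rounds. In each round the prover sends a polynomial of degree at most $D$ over $\mathbb F_p$ and receives a challenge in $\mathbb F_p$. Acceptance is a polynomial-time predicate of the transcript.

- If $\Phi$ is true, the honest prover is accepted for all challenges.
- If $\Phi$ is false, each round has at most $D$ *bad* challenges, determined by the transcript before that challenge, and every accepted transcript contains a bad challenge.

The bad challenges are the roots of the difference between the sent and the correct polynomial, when this difference is nonzero.

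*Proof of Theorem 2.* Choose the least $t$ with $10^t\ge rD/\varepsilon$, and the least prime $p\ge10^t\ln(r/\varepsilon)$. Both $10^t$ and $p$ are polynomially bounded. Round $j$ of the network has three parts.

1. Forks set the bits of the prover's message, as for existential variables in Section 2.
2. For each $z\in\mathbb F_p$ in turn there is a chain of $t$ lotteries. Any failure leads to the next chain, or to part 3 after the last chain. A run of $t$ successes opens a door $(j,z)$ and leads to part 3.
3. Forks set the bits of the $j$th challenge.

Express acceptance as a CNF formula with auxiliary variables, set by further forks. For every $j,z$, add the clause "the $j$th challenge is not $z$, or door $(j,z)$ is open". Check all clauses as in Section 2.

If $\Phi$ is true, the player imitates the honest prover, and uses the first completed chain of each round as the challenge. This fails with probability at most $r(1-10^{-t})^p\le\varepsilon$.

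If $\Phi$ is false, winning requires completing the chain of a bad challenge. The bad challenges of a round are fixed before its lotteries start. Given the past, each particular chain is completed with probability at most $10^{-t}$. So every strategy wins with probability at most $rD10^{-t}\le\varepsilon$. ∎

## 4 Lower bounds in higher dimensions

For a set $S$ of axes, an *$S$-sheet* consists of all cells with given coordinates outside $S$. Swipes along $S$ act on all sheets separately, while the computer can touch only one sheet per turn. We will solve the same sliding puzzle in many sheets at once.

Coordinates start from 0. A *down-set* is a set of cells closed under decreasing coordinates.

**Lemma 3.** *Let $E$ be a down-set of $2^m$ cells, where $m=d-2s\ge0$. For some set $S$ of $s$ axes, at least $2^d\big/\big((d+1)^2\binom ds\big)$ sheets meet $E$ in their zero corner only.*

*Proof.* Let $\nu(x)$ count the axes along which $x\in E$ has a neighbour in $E$. For $X$ uniform on $E$, the standard entropy argument gives
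$$m=H(X)\ge\sum_iH\big(X_i\mid(X_j)_{j\ne i}\big)\ge\mathbb E\,\nu(X).$$
By Markov's inequality, at least $2^m/(m+1)$ cells have $\nu(x)\le m$.

Suppose $S$ avoids the axes counted by $\nu(x)$. Since $E$ is a down-set, $x$ is then the zero corner of its sheet and the only cell of $E$ there. If $\nu(x)\le m$, a random $S$ does this with probability at least $\binom{2s}s/\binom ds$. Now average, using $\binom{2s}s\ge4^s/(2s+1)$. ∎

**Lemma 4.** *Let $k\ge1$ and $K=2^k$. Consider a $(k+2)$-dimensional field with sides at least 2, whose only empty cell is its zero corner, and suppose tiles never merge. There is a set $X$ of $2K-1$ occupied cells, depending only on the sides, such that the tiles in any two cells of $X$ can be made adjacent by at most $10K(k+2)$ swipes.*

The proof is in Appendix C.

*Proof of Theorem 3.* Put
$$k=\lceil d/6\rceil,\quad K=2^k,\quad s=k+2,\quad q=2^{d-2s},\quad L=10Kd+1.$$
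The binary entropy of $1/6$ is below $0.651$. So, for large $d$, the bound in Lemma 3 exceeds $2^{0.34d}$, which exceeds $50K^2d$. Also $q>d+L$.

Assume that $2^K$ never appears. Suppose the player is to move with exactly $q$ empty cells. We show how to have at least $q$ again after between 1 and $d+L$ rounds. It suffices to make at least as many merges as swipes.

*Gathering the empty cells.* Swipe towards the high end of each axis in turn. Here and below, illegal swipes are omitted, since they would change nothing. If this gives more than $d$ merges, we are done.

Otherwise, let $C_i$ be the usual compression, which moves the elements of a set to the lowest cells of each line along axis $i$. It preserves closure under decreasing any other coordinate. Applying $C_1,\dots,C_d$ to the initial empty cells therefore gives a down-set $E$ of size $q$.

Compression does not increase the size of a symmetric difference, and each merge or new tile changes the set of empty cells by one cell. So the actual set of empty cells differs from $E$ in at most $2d$ cells. By Lemma 3, for some $S$ there are at least $50K^2d-2d$ sheets whose only empty cell is the zero corner.

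*Merging in parallel.* In each of these sheets, the $2K-1$ cells of $X$ carry at most $K-1$ values. By the Cauchy–Schwarz inequality, two random distinct cells of $X$ hold equal tiles with probability at least $1/(2K)$. Hence one choice of two cells gives equal tiles in at least
$$\frac{50K^2d-2d}{2K}\ge d+2L$$
sheets.

Play the sequence of Lemma 4 for these two cells, then one swipe along the resulting adjacency. This takes at most $L$ swipes, so the computer touches at most $L$ sheets. Every other chosen sheet has a merge, either on the way or at the last swipe. That gives at least $d+L$ merges, as required.

The whole strategy is to make any legal swipe while more than $q$ cells are empty, and to use this procedure when exactly $q$ are empty. A round reduces their number by at most one, so the field never fills and a legal swipe always exists. The sum of the tiles then grows without bound, contradicting our assumption. ∎

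## 5 Future work

Our results do not decide whether 2048 is guaranteed on the $4\times4$ field. We also do not know whether the guaranteed tile on the empty $n\times n$ field tends to infinity, since Lemma 3 needs many axes. On $2\times\dots\times2$ fields with a large number $V$ of cells, its binary logarithm lies between $V^{1/6}$ and $V+1$, and the right exponent is open. It would also be interesting to lower the goal tile in Theorem 2 to 2048.

## A Proof of Lemma 1

Call the computer's non-deciding tiles, and anything merged with them, *debris*. We first follow the signal assuming that the field stays full and debris forms no pair.

Inductively, every swipe so far has advanced the signal. So each wire is shifted at most once and each rail at most twice. The exception is the lower rail of a switch, which is shifted at most three times, with no wire shifted in between.

A shift keeps the order of the tiles in its line. The chessboard tiles stay fixed and exceed all moving tiles except debris and the goal's 1024. Apart from the winning one, a new pair must therefore contain the merged tile, the new tile, a tile in a crossing, or the last tile of a rail.

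**Crossings.** Two markers merging at a crossing give the only 16 nearby, so it is in no pair.

Until the wire moves through a crossing, that cell holds 2, 8, 32 or 64, and its vertical neighbours are 8, 128 or 256. When the wire moves, the crossing receives a tile $w\in\{8,16,128,256\}$, and its horizontal neighbours are 2, 8, 32 or 64. So far only markers can pair.

Let $t$ be the tile that the wire removed from the crossing. Afterwards the vertical neighbours of the crossing are among $t$, 16, 128 and 256. Later shifts of the rail bring either $w$ back or a tile of the rail, so only a pair with $t$ needs checking.

- At a source, $t$ has been merged.
- If $t=2$, it is the only 2 nearby.
- Otherwise the rail was shifted before the wire, and is shifted at most once more. This brings the 16 or a former horizontal neighbour of $t$, which differs from $t$.

The listed offsets show that no unused input reaches offset 0 and that a shift fires at most one output. Thus wires and ordinary rails act as described, and every other swipe on them leaves no pair.

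**Switches.** Write $(x,y,z;\,a,b)$ for the last three tiles of the lower rail, followed by the tiles above and below $z$. A dot is a background tile between 32 and 256. Each useful swipe leads to the next line. After a losing left swipe, we show the computer's reply.

| Deciding tile | Position | Useful swipe | Losing swipe |
|---|---|---|---|
| 2 | $(2,4,2;\,2,8)$ | down | up: $(2,4,8;\,4,\cdot)$ |
| | $(2,4,4;\,\cdot,8)$ | right | left: $(2,8,2;\,\cdot,8)$ |
| | $(\cdot,2,8;\,\cdot,8)$ | down | up: $(\cdot,2,16;\,\cdot,\cdot)$ |
| | $(\cdot,2,\cdot;\,\cdot,16)$ | | |
| 4 | $(2,4,4;\,2,8)$ | right | left: $(2,8,4;\,2,8)$ |
| | $(\cdot,2,8;\,2,8)$ | down | up: $(\cdot,2,16;\,2,\cdot)$ |
| | $(\cdot,2,2;\,\cdot,16)$ | right | left: $(\cdot,4,2;\,\cdot,16)$ |
| | $(\cdot,\cdot,4;\,\cdot,16)$ | | |

After a 2, the lower output has offset $-2$ and then $-1$, so it does not fire. The two down swipes bring first 32 and then 8 to the end of the upper rail, which now ends in the pair $8,8$. A right swipe fires $o_T$, and a left swipe leaves no pair.

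After a 4, the second right swipe fires the lower output. There has been one down swipe, so the upper rail ends in $8,32$. The left swipe at its input fires $o_F$. The new tile then has neighbours 32, 8 and 64.

Shifts of the last column create no pairs at other rails. There are at most $2u$ down shifts, so only tiles from just above a rail can reach it. In a used switch:

- the lower rail has 2, 32 or 64 in its penultimate cell and receives 128 or 256;
- the upper rail has 32 or 64 there and receives 8, 128 or 256.

A losing up swipe affects the rails below the current switch. It brings an 8 next to the 2 of each unused lower rail, and 128 or 256 to every other rail. None of these gives a pair.

**Debris.** Apart from the losing swipes in the table, a new debris tile has a neighbour 2 or 4 only if that neighbour is debris at the same end of the same line. This can happen at the right end of a door, at the left end of a lower rail, and at the top of the last column. The computer can choose the other value, which proves (b).

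For (a), note that the signal is always perpendicular to the swipe that created it. Repeating that swipe to merge debris does not affect the signal. At the end of a rail there are at most two debris tiles. While they are equal, the player repeats the swipe. This happens at most twice, keeps the field full and produces nothing above 8.

After each down swipe in a switch, the player keeps swiping down while this is legal. Since the sum increases, this stops or produces 2048. Among the original top three tiles of the last column there is a 256 directly above a 128. The upper of these can only grow, so they never merge. Hence the repeated swipes change only the top $2u+2$ cells of the last column.

If these cells are now full and in no pair, our assumption holds again. Otherwise one of them is empty or equals its left neighbour. The player swipes right. Every row containing such a cell moves by exactly one cell, while the row below the lowest of them stays fixed. These two chessboard rows now agree in columns 2 and 3, which gives a vertical pair of 1024s. A new tile cannot separate them, and the next swipe wins. ∎

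## B Proof of Lemma 2

We show inductively that whenever the signal enters a wire, the field is full, has no other pair, and no boundary row or column has been shifted.

In the cases below, a rail $A$ moves at most three times, a rail $B$ at most twice, and any other line at most once, apart from merges at the last two cells of $A$. This gives the displacement bound of Section 3. Until the goal, we therefore need only follow tiles of value at most 32.

A shift of a boundary line creates no pair outside the current gadget. Its new tile lies in a corner, between background tiles. The only small tiles in a line next to the boundary are the penultimate tiles of rails $A$ in passed lotteries. A shift brings a background tile next to each of these.

**Ordinary rails and wires** are shifted once, and the new tile has only background neighbours. They act as in Section 2.

**Doors.** Left on $A$ and right on $B$ fire the intended outputs and create no other pair. Right on $A$, or arrival at an unopened $B$, ends the game. Left on $B$ fires nothing and puts a new tile under the one at the end of $A$. If they are equal, one vertical swipe merges them, and the game ends.

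**Lotteries.** A right swipe at the input leaves no pair. A left swipe creates a vertical pair of 8s in column $c$, and $A$ now ends in $4,z$, where $z$ is the deciding tile.

If $z=4$, horizontal swipes are also legal. Right separates the 8s and ends the game. Left keeps the 8s together and makes $A$ end in $8,z'$ with $z'\le4$, leaving no other pair. It remains to consider the vertical swipes.

*Case 1: up.* This puts a 16 at $(c,1)$ and creates no pair. The game ends unless $A$ ends in $4,4$. In that case left ends the game. Right moves the 16 under $(c+1,2)$ and fires success, with no other pair.

On the success wire, down carries the signal to its target. Up loses the signal and puts a new tile beside the one at the bottom of column $c$. At most one further swipe, along the bottom row, is then possible.

*Case 2: down, and $A$ does not end in $4,4$.* The only pair is $16,16$ on $B$. Right fires failure and creates no other pair.

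Left fires nothing, but the new tile may equal the last tile of $A$. A vertical swipe then merges them. The result may pair with the penultimate tile of $A$, allowing one more horizontal swipe. That swipe creates no pair: the failure markers do not approach each other, $A$ has no 16 near column $c$, and the new tile has no neighbour below 8. The game ends.

*Case 3: down, and $A$ ends in $4,4$.* Either horizontal swipe merges both pairs and empties the ends of $A$ and $B$ on one side. The failure markers move together or not at all. One end is refilled, leaving one empty cell and no pair.

A vertical swipe now shifts a boundary column and ends the game. The only other legal swipe slides one rail by one cell. Its new tile has no neighbour below 8, and the field is full again. The only possible pair consists of the failure markers in column $a$.

Success thus occurs only in Case 1 with $z=4$. The player obtains it by up, right when $z=4$, and obtains failure by down, right when $z=2$. ∎

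## C Proof of Lemma 4

Call the empty cell the *hole*. One swipe moves it from a corner to any adjacent corner, and shifts only the tiles on that edge. As in the fifteen puzzle, a *lap* of the hole around a two-dimensional face moves each tile on the boundary of that face one step, skipping the hole's corner. A lap takes four swipes and can be made in either direction.

Fix one axis with unit vector $e$, and let $F$ be the $(k+1)$-dimensional face where this coordinate is 0. With the hole at a corner of $F$, we can *lift* the tile at another corner $v$ of $F$. Move the hole to the opposite face, walk it to the corner above $v$, and return it to $v$. This takes at most $k+3$ swipes, moves the tile to $v+e$, and moves no other tile of $F$. Later swipes along $F$ leave the lifted tile in place. So it suffices to lift one tile and then bring the other to $v$.

*Suppose all sides of $F$ are at most $2K$.* Let $X$ be its $2K-1$ occupied corners. Lift the first tile, and move the second along at most $k+1$ edges of $F$ to $v$.

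To move it from a corner $w$ to an adjacent corner $w'$, first walk the hole to another corner adjacent to $w$. A shortest path avoiding $w$ exists and takes at most $k+1$ swipes. Then make fewer than $2K$ laps around the face containing these three corners. The total is at most
$$k+3+(k+1)(k+1+8K)\le10K(k+2).$$

*Suppose some side of $F$ exceeds $2K$.* Let $v$ be the zero corner, and let $X$ be the next $2K-1$ cells on a long edge from $v$. Say the two tiles are at distances $a<b$ from $v$. Move the hole along another edge of $F$, and make $a$ laps around the face spanned by the two edges to bring the first tile to $v$. Lift it with three swipes. Move the hole away again, and make $b-a$ more laps. The total is $4b+5\le8K+1$. ∎
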